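# A Short Proof of the Edge Count Approximation for Exponential Random Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge Count Search (ECS) replaces the log partition function of an Exponential Random Graph Model (ERGM) by a maximum over the number of edges. Its justification, due to Pu, Choi, Hwang and Amir, rests on the fact that the edge count of a random graph determines its subgraph densities to within $o(1/n)$. We give a short, self-contained proof of this fact and of the convergence statements drawn from it. The main step compares a random copy of a subgraph with a completely random set of equally many edges. It uses no limit theorem, orthogonal decomposition or asymptotic expansion, and all error bounds are explicit.

## 1 Introduction

Likelihood inference for an ERGM requires a sum over all graphs on $n$ nodes. Pu et al. [Pu *et al.*, 2015] proposed to estimate this sum by treating all graphs with $u$ edges as if they had the same subgraph densities $\rho(u)$, and keeping only the best $u$.

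Their main theoretical result has three parts.

* In a uniform random graph with $u$ edges, the subgraph densities are within $o(1/n)$ of $\rho(u)$ (their Corollary 1 and Lemma 4).
* For fixed coefficients of arbitrary signs, ECS converges to the log partition function (their Section 3.4).
* For fixed coefficients, the dominant edge count $u^*$ has density tending to $1/2$, and the dominant feature vector approaches $\rho(u^*)$ (their Section 3.3 and Lemma 6).

The first part carries most of the work. They derive it from a theorem of Nowicki [Nowicki, 1989] on graphs with independent edges, which they quote without proof.

In this paper, we prove all three parts directly, with rates (Theorem 1). The key observation is that *once the edge count is fixed, the variance of a subgraph density is at most the probability that two random copies of the subgraph share two or more edges*. This probability is $O(n^{-3})$. The other two parts follow from two standard bounds on the partition function, which we also prove. Nowicki's theorem becomes a corollary.

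Section 2 fixes notation, Section 3 presents the results, Section 4 tests their limits on two examples, Section 5 discusses earlier proofs, and Section 6 concludes. The proofs are in the Appendix.

## 2 Background

We identify a graph on $n$ labeled nodes with a subset of the $N=\binom n2$ edges of $K_n$. In the model $G(n,M=u)$ this subset is uniform among those of size $u$. In $G(n,p)$ each edge is present independently with probability $p$.

Fix feature graphs $L_1=K_2,L_2,\dots,L_r$, where $L_i$ has $v_i$ nodes and $s_i\ge1$ edges, and put $v=\sum_i v_i$. Throughout, $n\ge8$ is large enough that $n\ge v_i$ and $N\ge 2s_i$ for all $i$.

The density $\phi_i(g)$ is the fraction of the copies of $L_i$ in $K_n$ that lie in $g$. Thus, if $A_i$ is the edge set of a uniformly chosen copy, then

$$\phi_i(g)=P(A_i\subseteq g),\qquad P(e\in A_i)=\frac{s_i}{N}\quad\text{for every edge } e. \tag{1}$$

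The second identity holds by symmetry. For $\theta\in\mathbb R^r$, the partition function is

$$Z(\theta)=\sum_g \exp\big(\theta^T\phi(g)\big).$$

Let $H(x)=-x\ln x-(1-x)\ln(1-x)$. For real $u\in[0,N]$, put $\rho_i(u)=(u/N)^{s_i}$. The approximation is

$$\tilde\gamma(\theta,u)=\theta^T\rho(u)+N H(u/N),\qquad \mathrm{ECS}(\theta)=\max_{u\in\{0,\dots,N\}}\tilde\gamma(\theta,u). \tag{2}$$

Finally, let $\mathcal H$ be the set of values of $\phi$, and let $\#(\mathbf h)$ be the number of graphs with $\phi(g)=\mathbf h$. A *dominant feature vector* and its edge count are

$$\mathbf h'\in\operatorname*{argmax}_{\mathbf h\in\mathcal H}\big\{\theta^T\mathbf h+\ln\#(\mathbf h)\big\},\qquad u^*=Nh'_1. \tag{3}$$

Pu et al. carry out this maximization first for each edge count and then over edge counts, so these are their $\mathbf h'(\theta,u^*)$ and $u^*$. Ties may be broken arbitrarily.

## 3 Approximating Log Partition Functions

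We first state two lemmas, one for each random graph model, and then combine them into the main theorem.

### 3.1 Concentration for a Fixed Edge Count

With independent edges, the variance of a density is at most the probability that two random copies share an edge. That probability has order $n^{-2}$, which just fails to give deviations of size $o(1/n)$. Fixing the edge count lets us ignore overlaps of a single edge.

**Lemma 1.** *Let $A,B$ be independent, identically distributed random $s$-subsets of an $N$-set, where $2s\le N$ and $P(e\in A)=s/N$ for every element $e$. Let $g$ be an independent uniform $u$-subset, and let $f(g)=P(A\subseteq g\mid g)$. Then*

$$\operatorname{Var} f(g)\le P(|A\cap B|\ge2).$$

The reason is as follows. The second moment $Ef^2$ is the probability that $g$ contains both $A$ and $B$. Replacing $B$ by a uniform $s$-set turns this probability into $(Ef)^2$, and leaves the expected overlap with $A$ unchanged. So everything linear in the overlap cancels from the variance.

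### 3.2 Bounds on the Log Partition Function

We measure the size of the parameter by

$$S(\theta)=\sum_i s_i|\theta_i|.$$

**Lemma 2.** *For every $\theta\in\mathbb R^r$ and $u\in[0,N]$,*

$$\tilde\gamma(\theta,u)\ \le\ \ln Z(\theta)\ \le\ \tilde\gamma(\theta,N/2)+\frac{S(\theta)^2}{8N}.$$

The left side is the mean field bound, and the right side is the bounded differences bound. Because the lemma holds for all $\theta$, it also limits the number of graphs that can share an atypical feature vector. This is how we locate $\mathbf h'$.

### 3.3 Accuracy of Edge Count Search

**Theorem 1.** *Let $\mathbf a,\theta\in\mathbb R^r$, and write $K=\sum_i s_i^2|a_i|$ and $S=S(\theta)$.*

*(a) For every $u\in\{0,\dots,N\}$ and $g\sim G(n,M=u)$,*

$$E\Big[\big(\mathbf a^T(\phi(g)-\rho(u))\big)^2\Big]\le\frac{K^2}{n^3}.$$

*Consequently, for every $c>0$,*

$$P\Big(\big|\mathbf a^T(\phi(g)-\rho(u))\big|\ge\frac1{cn}\Big)\le\frac{c^2K^2}{n}.$$

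*(b) The approximation error satisfies*

$$0\le\ln Z(\theta)-\mathrm{ECS}(\theta)\le\frac{(S+3)^2}{8N}.$$

*(c) With $\varepsilon=\sqrt{(S+v\ln n)/(2N)}$, for every $i$,*

$$\Big|\frac{u^*}{N}-\frac12\Big|\le\varepsilon,\qquad |h'_i-\rho_i(u^*)|\le2s_i\varepsilon .$$

Letting $n\to\infty$ with $\mathbf a$, $c$ and $\theta$ fixed gives the three statements of Section 1. The theorem also gives more. Part (a) is uniform in $u$, and the error in (b) tends to zero whenever $\theta=o(n)$. The errors in (c) tend to zero whenever $\theta=o(n^2)$. This confirms the assertion of Pu et al. that coefficients must reach order $n^2$ to affect the limiting densities.

Averaging (a) over the edge count recovers Nowicki's result, in the form quoted as Theorem 1 of [Pu *et al.*, 2015].

**Corollary 1.** *Let $g\sim G(n,p)$ have $U$ edges, and put $\rho_i(U,p)=p^{s_i}+s_ip^{s_i-1}(U/N-p)$. For fixed $\mathbf a$, uniformly in $p$,*

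$$n^2E\Big[\big(\mathbf a^T(\phi(g)-\rho(U,p))\big)^2\Big]=O(1/n).$$

## 4 Case Studies

The following examples show the limits of Theorem 1. Neither is used in its proof.

### 4.1 The Rate for 2-Stars

Let $f$ be the 2-star density, and let $u/N\to\mu\in(0,1)$. Identity (6) in the Appendix gives

$$\operatorname{Var}f=R(2)\left(\frac1{3\binom n3}-\frac1{\binom N2}\right),$$

where $R(2)$ is the probability that two given edges are present and two others are absent. Hence $\operatorname{Var}f\sim2\mu^2(1-\mu)^2n^{-3}$, and the mean square rate in (a) is optimal.

### 4.2 Coefficients of Order $n^2$

In their experiments, Pu et al. take $\theta=N\xi$ with $\xi$ fixed. Their Lemma 6 does not cover this regime. By (b), ECS is still a lower bound there, but it need not be accurate, as the near-bipartite examples of [Chatterjee and Diaconis, 2013] show.

For a concrete instance, use edges and triangles as features and take $\xi=(0,-1000)$. The function $H(p)-1000p^3$ is negative for $p\ge0.1$, so

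$$\mathrm{ECS}(\theta)\le NH(0.1)<0.326N.$$

On the other hand, every subgraph of a balanced complete bipartite graph contributes $1$ to $Z(\theta)$, so

$$\ln Z(\theta)\ge\lfloor n^2/4\rfloor\ln2\ge\tfrac12N\ln 2>0.346N.$$

Thus convergence cannot hold for all $\xi$.

## 5 Related Work

The qualitative statements in Theorem 1 are from [Pu *et al.*, 2015], as is the use of a polynomial bound on $|\mathcal H|$. Our route avoids two steps of their appendix that need further justification. Their Corollary 1 passes from a vanishing average over edge counts to an individual term, although the weights themselves tend to zero. Their proof of Lemma 6 infers from concentration that an atypical feature vector has logarithmic count tending to zero, whereas concentration shows only that its share of the graphs tends to zero.

The scale $n^{-3/2}$ in (a) is known. Janson [Janson, 1994] proved limit laws for subgraph counts in $G(n,M)$ using orthogonal decompositions and continuous time martingales. Goldschmidt et al. [Goldschmidt *et al.*, 2019, Theorem 1.7] obtained exponential tails at this scale from a martingale representation together with degree and codegree estimates. These works say much more about the distribution than (a) does, and their proofs are correspondingly longer.

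The closest elementary work is by Radin et al. [Radin *et al.*, 2017], who compute the growth of the mean and variance of subgraph counts under an exact edge constraint. A direct calculation of the variance counts pairs of copies by their overlap, expands the containment probabilities, and checks that the leading terms cancel. Lemma 1 starts from the same second moment, but obtains the cancellation without evaluating a containment probability or counting the pairs with overlap zero or one. Simply discarding the negatively correlated disjoint pairs, as in [Jain *et al.*, 2025, Proposition 9.1], gives only $O(n^{-2})$ here.

The principle that regularity removes first-order fluctuations in sampling without replacement is also known. It can be read from the orthogonal decomposition of finite population statistics [Bloznelis and Götze, 2001], and it underlies the hypergraph deviation bounds of [Fiz Pontiveros *et al.*, 2019]. Our contribution is the comparison argument for Lemma 1, which we have not seen elsewhere, and the resulting short derivation.

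Both halves of Lemma 2 are classical. The lower bound is the naive mean field inequality [Wainwright and Jordan, 2008]. The upper bound is the Hoeffding–Azuma argument as presented in [McDiarmid, 1989], and its use in (c) is Chernoff's method.

## 6 Conclusions

The concentration result behind ECS follows from one comparison between a random copy of a feature and a random edge set. The convergence results follow from two elementary bounds on $\ln Z(\theta)$. Together these give explicit guarantees for coefficients of arbitrary signs, and show that ECS is a true lower bound at finite $n$.

## A Appendix

### A.1 Proof of Lemma 1

*Proof.* Let $q_k$ be the probability that $g$ contains a given $k$-set, so that $Ef=q_s$. Let $B'$ be uniform among all $s$-sets and independent of $(A,g)$. Put $J=|A\cap B|$ and $J'=|A\cap B'|$. Each of $B$ and $B'$ contains any given element with probability $s/N$, so $EJ=EJ'$.

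The probability $P(B'\subseteq g\mid g)$ is the same for all $u$-sets $g$, and therefore equals $q_s$. Hence

$$Ef^2=P(A\cup B\subseteq g)=E\,q_{2s-J},\qquad (Ef)^2=P(A\cup B'\subseteq g)=E\,q_{2s-J'}. \tag{4}$$

Now fix $2s$ elements and mark $j$ of them. Then $q_{2s-j}$ is the probability that, among these $2s$ elements, all those missing from $g$ are marked. Splitting this event according to whether none, one, or at least two are missing gives

$$q_{2s-j}=q_{2s}+\beta j+R(j). \tag{5}$$

Here $\beta$ is the probability that a specified element is the only one missing, which does not depend on $j$. The term $R(j)$ is a probability, and it vanishes for $j\le1$ because its event requires two marked elements.

Substitute (5) into (4). Since $EJ=EJ'$,

$$\operatorname{Var}f=E\,R(J)-E\,R(J')\le P(J\ge2). \tag{6}$$

□

### A.2 Proof of Lemma 2

*Proof.* Let $Q$ be the law of $G(n,p)$ with $p=u/N$. It has entropy $NH(p)$, and $E_Q\phi=\rho(u)$ by (1). Jensen's inequality gives

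$$\ln Z(\theta)\ge\ln E_Q\frac{e^{\theta^T\phi(g)}}{Q(g)}\ge E_Q\big[\theta^T\phi(g)-\ln Q(g)\big]=\tilde\gamma(\theta,u).$$

For the upper bound, let $F=\theta^T\phi$. By (1), adding or deleting one edge changes $F$ by at most $\delta=S(\theta)/N$. If $|x-y|\le\delta$, then $\cosh t\le e^{t^2/2}$ yields

$$e^x+e^y=2e^{(x+y)/2}\cosh\frac{x-y}2\le2e^{(x+y)/2}e^{\delta^2/8}.$$

So replacing $F$ by its average over the two states of one edge lowers $\ln\sum_ge^{F(g)}$ by at most $\delta^2/8$. The averaged function still changes by at most $\delta$ when an edge is added or deleted. After all $N$ edges have been averaged, $F$ has become the constant $\theta^T\rho(N/2)$. Therefore

$$\ln Z(\theta)\le\theta^T\rho(N/2)+N\ln2+\frac{N\delta^2}8=\tilde\gamma(\theta,N/2)+\frac{S(\theta)^2}{8N}.$$

□

### A.3 Proof of Theorem 1

*Proof of (a).* Fix $i$, write $s=s_i$, and let $A,B$ be the edge sets of two independent uniform copies of $L_i$.

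The graph $K_n$ has $3\binom n3=N(n-2)$ pairs of adjacent edges and $3\binom n4\ge N(n-2)$ pairs of disjoint edges. Pairs of the same kind are equally likely to lie in $B$, which contains $\binom s2$ pairs in all. So any given pair lies in $B$ with probability at most $\binom s2/(N(n-2))$. Lemma 1 and a union bound over the pairs in $A$ give

$$\operatorname{Var}\phi_i\le\frac{\binom s2^2}{N(n-2)}.$$

For the mean, draw $s$ edges of $K_n$ independently and uniformly. They all lie in $g$ with probability $\rho_i(u)$. Conditioned on being distinct, they do so with probability $q_s=E\phi_i$. These two numbers differ by at most the probability of a repeated draw, which is at most $\binom s2/N$. Thus, for $n\ge8$,

$$E\big[(\phi_i-\rho_i(u))^2\big]\le\binom s2^2\left(\frac1{N(n-2)}+\frac1{N^2}\right)\le\binom s2^2\frac4{n^3}\le\frac{s^4}{n^3}.$$

The triangle inequality in $L^2$ gives the first claim, and Markov's inequality gives the second. □

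*Proof of (b).* The lower bound is immediate from Lemma 2. For the upper bound we only need to round $N/2$ to an integer. Let $u=\lfloor N/2\rfloor$ and $p=u/N$, so that $|2p-1|\le1/N$. The map $x\mapsto x^s$ is $s$-Lipschitz on $[0,1]$, and $\ln x\le x-1$ gives

$$\ln2-H(p)=p\ln(2p)+(1-p)\ln(2-2p)\le(2p-1)^2.$$

Hence $\tilde\gamma(\theta,N/2)-\tilde\gamma(\theta,u)\le S/(2N)+1/N$. By Lemma 2,

$$\ln Z(\theta)-\mathrm{ECS}(\theta)\le\frac{S^2+4S+8}{8N}\le\frac{(S+3)^2}{8N}.$$

□

*Proof of (c).* There are fewer than $n^{v_i}$ copies of $L_i$ in $K_n$, so $|\mathcal H|\le n^v$. Some feature vector is therefore shared by at least $2^N/n^v$ graphs. Since $\theta^T\mathbf h$ varies by at most $S$ over $[0,1]^r$, the maximality in (3) gives

$$\ln\#(\mathbf h')\ge N\ln2-v\ln n-S. \tag{7}$$

Fix $i$ and put $d=h'_i-2^{-s_i}$. Apply the upper bound of Lemma 2 to the parameter whose $i$th entry is $t=4Nd/s_i^2$ and whose other entries are zero. Its partition function is at least $\#(\mathbf h')e^{th'_i}$, so

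$$\ln\#(\mathbf h')\le N\ln2-td+\frac{t^2s_i^2}{8N}=N\ln2-\frac{2Nd^2}{s_i^2}. \tag{8}$$

Comparing (7) and (8) gives $|h'_i-2^{-s_i}|\le s_i\varepsilon$. For $i=1$ this reads $|u^*/N-1/2|\le\varepsilon$. By the Lipschitz bound, $|\rho_i(u^*)-2^{-s_i}|\le s_i\varepsilon$ as well, and the triangle inequality finishes the proof. □

### A.4 Proof of Corollary 1

*Proof.* Given $U$, the graph has law $G(n,M=U)$. Since Theorem 1(a) is uniform in the edge count, $\phi_i(g)-\rho_i(U)$ has $L^2$ norm at most $s_i^2n^{-3/2}$. By Taylor's theorem,

$$|\rho_i(U)-\rho_i(U,p)|\le\binom{s_i}2(U/N-p)^2.$$

The binomial fourth central moment is $Np(1-p)\big(1+3(N-2)p(1-p)\big)\le N^2$, so the right side has $L^2$ norm at most $\binom{s_i}2/N$. Summing over $i$, the variable $\mathbf a^T(\phi(g)-\rho(U,p))$ has $L^2$ norm $O(n^{-3/2})$. □
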